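# A Short Proof of the Minimality of Simplex Subdivision Relative to a Cutting Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a hyperplane have $p\ge 1$ vertices of an $n$-simplex strictly on its negative side and $q\ge 0$ strictly on its positive side. Nast proved that every triangulation of the part of the simplex on the negative side, using only vertices of that part, has $\binom{p+q-1}{q}$ simplices, and that no simplicial partition of it has fewer. We give a short, self-contained proof. An exponential integral over cones assigns weight $\binom{p+q-1}{q}$ to the polytope, weight at most one to every $n$-simplex in it, and weight exactly one to every $n$-simplex spanned by its vertices. No projective normal form is constructed, and no particular triangulation has to be counted. The lower bound also holds when the simplices overlap, provided that they lie in the polytope.

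**Key words:** Simplicial partition, triangulation, cutting plane, exponential integral, concave minimization

## 1. Introduction

The concave minimization problem asks for

$$\min f(\xi)\quad\text{subject to } \xi\in X, \tag{P}$$

where $X\subset\mathbb R^n$ is a polytope and $f$ is concave. Simplicial branch and bound methods for (P) enclose $X$ in a simplex and subdivide it repeatedly (see [HoTu93]). Nast [Na96] obtained a finite method by cutting the current simplex with a violated constraint and triangulating the part that satisfies it. His main result on this step, Theorem 13 of [Na96], determines the number of simplices produced and shows that no other simplicial partition is smaller. The competing partitions may have additional vertices and need not be face-to-face.

Nast's proof has three stages. He first counts the output of his algorithm by induction (Proposition 5). He then constructs a projective map onto a $0/1$-polytope and verifies that it preserves vertices, simplices and partitions (Lemmas 8–10 and 20, Proposition 11). Finally he compares volumes in that polytope, using a theorem on total unimodularity, an induction with several cases, and convexity of the absolute determinant (Proposition 12).

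We know of no other published proof of the full statement. The closest results concern products of two simplices, in which all full-dimensional simplices spanned by vertices have equal volume; see Haiman [Ha91] and [DeRaSa10], Section 6.2. Seacrest and Su ([SeSu09], Section 4) prove this by a short induction. They handle additional vertices through a degree argument of Bliss and Su [BlSu05], which requires the simplices to meet face-to-face. To apply any of these results to a cut simplex, one still needs a projective reduction.

In this article we keep the principle of comparing volumes, but measure a set by integrating an exponential over the cone it spans. One evaluation of this integral replaces both the projective reduction and the count of a reference triangulation. Vertices on the cutting plane contribute only a factor one. What remains is a single determinant inequality, which we prove in a few lines.

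The tools themselves are classical. For exponential integrals over cones, see Barvinok [Ba93]. Exponential variables and Laplace transforms have been used to compute the Euclidean volume of a cut simplex (see the survey [Ma26]). Smith [Sm00] and Glazyrin [Gl09] used modified volumes to bound the size of partitions of the cube. The determinant inequality is a special case of one due to Schinzel [Sc78].

Section 2 recalls the subdivision algorithm, and Section 3 proves the minimality theorem. For completeness, Section 4 derives Nast's bounds for problem (P).

## 2. Subdivision of a Simplex along a Cutting Plane

Let $S=[v^0,\dots,v^n]\subset\mathbb R^n$ be an $n$-simplex, $n\ge1$, and let $h$ be a nonconstant affine function. Put

$$H:=\{\xi: h(\xi)=0\},\qquad P:=\{\xi\in S: h(\xi)\le 0\}.$$

We call a point negative or positive according to the sign of $h$. Let $p$, $q$ and $r$ be the numbers of vertices of $S$ that are negative, positive and on $H$, respectively. In the notation of [Na96], $p=n^-(S)$, $q=n^+(S)$, $r=n^=(S)$ and $P=P^{\le}$. As there, we assume $p\ge1$, which says that $P$ has interior points. The vertex set of a polytope $K$ is denoted by $V(K)$.

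**DEFINITION 1.** A *simplicial cover* of $P$ is a finite family of $n$-simplices whose union is $P$. It is a *simplicial partition* if the interiors of its members are pairwise disjoint. A simplicial partition is a *triangulation* if each member $T$ satisfies $V(T)\subseteq V(P)$.

A *cut point* is a point $[u,v]\cap H$, where $u$ is a negative and $v$ a positive vertex of $S$. The following fact is standard.

**LEMMA 2.** *The vertices of $P$ are the nonpositive vertices of $S$ and the cut points.*

*Proof.* Let $\xi\in P$ lie in the relative interior of the face $F$ of $S$. A segment in $P$ with midpoint $\xi$ must lie in $F$, and also in $H$ if $\xi\in H$. Such a segment exists unless $F=\{\xi\}$ or $F$ is an edge crossing $H$ at $\xi$. □

**Algorithm 1** ([Na96]). Start with the family $\{S\}$. While some member has a negative vertex $u$ and a positive vertex $v$, replace it by the two simplices obtained by substituting $[u,v]\cap H$ for $u$ and for $v$, respectively. Return the family $\mathcal M^-$ of final members without a positive vertex.

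Nast's procedure `Subdivide` performs these bisections in a fixed order and drops simplices without a negative vertex at once. Its output is therefore one of the possible families $\mathcal M^-$.

**PROPOSITION 3.** *For any choice of bisections, Algorithm 1 terminates and $\mathcal M^-$ is a triangulation of $P$.*

*Proof.* A bisection partitions a simplex into two simplices, each with one more vertex on $H$. Hence the algorithm terminates with a simplicial partition of $S$. The final members outside $\mathcal M^-$ contain no negative point. So $\mathcal M^-$ covers the negative points of $S$, and its union is their closure $P$. New vertices always lie on $H$, so $u$ and $v$ are always vertices of $S$, and every new vertex is a cut point. Now apply Lemma 2. □

## 3. Partitions of Minimal Cardinality

We begin with the determinant inequality. Its proof combines the convexity step used in [Na96] with the classical induction for incidence matrices of bipartite graphs.

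**LEMMA 4.** *Let the rows of a nonnegative square matrix $A$ be divided into two classes, possibly empty. If in every column the entries of each class sum to at most $1$, then $|\det A|\le1$.*

*Proof.* The part of a column belonging to one class is a convex combination of $0$ and unit vectors, and $\det A$ is an affine function of that part. We may therefore replace these parts, one at a time, by $0$ or a unit vector without decreasing $|\det A|$.

If every column now contains two ones, the rows of each class add up to $(1,\dots,1)$, and $\det A=0$. Otherwise some column contains at most one $1$. Expand along it and use induction on the order of $A$, the case of order one being clear. □

Next we choose coordinates. Embed $\mathbb R^n$ affinely in $\mathbb R^{n+1}$, with unit vectors $e_0,\dots,e_n$, by placing

$$v^i \ \text{ at }\ |h(v^i)|\,e_i \quad\text{if } v^i\notin H,\qquad\qquad v^i \ \text{ at }\ e_i \quad\text{if } v^i\in H .$$

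We identify $\mathbb R^n$ with its image, a hyperplane that misses the origin. Each ray from the origin in the nonnegative orthant then meets $S$ exactly once.

Write points of $\mathbb R^{n+1}$ as $\xi=(x,y,z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^r$, where the blocks belong to the negative vertices, the positive vertices and the vertices on $H$. Let $\sigma$ denote the sum of the coordinates of a vector. On $S$ we have $h=\sigma(y)-\sigma(x)$, because this holds at the vertices. Thus, with $\operatorname{cone}K:=\{t\xi: t\ge0,\ \xi\in K\}$,

$$\operatorname{cone}P=\{(x,y,z)\ge0:\ \sigma(y)\le\sigma(x)\}. \tag{1}$$

**DEFINITION 5.** Let $\ell(x,y,z):=\sigma(x)+\sigma(z)$. The *weight* of a polytope $K\subseteq P$ is

$$\omega(K):=\int_{\operatorname{cone}K}e^{-\ell(\xi)}\,d\xi .$$

**PROPOSITION 6.**

*(i) $\omega(P)=\binom{p+q-1}{q}$.*

*(ii) Every $n$-simplex $T\subseteq P$ satisfies $\omega(T)\le1$, with equality if $V(T)\subseteq V(P)$.*

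*Proof.* **(i)** In (1), integration over $z$ gives the factor $1$. For fixed $x$, the variable $y$ ranges over a simplex of volume $\sigma(x)^q/q!$. (An empty block contributes the factor $1$.) By the multinomial theorem,

$$\omega(P)=\int_{x\ge0}\frac{\sigma(x)^q}{q!}\,e^{-\sigma(x)}\,dx=\sum_{\alpha_1+\dots+\alpha_p=q}\ \prod_{i=1}^p\int_0^\infty\frac{t^{\alpha_i}}{\alpha_i!}\,e^{-t}\,dt ,$$

where the $\alpha_i$ are nonnegative integers. The sum has $\binom{p+q-1}{q}$ terms, each equal to $1$.

**(ii)** By (1), $\ell$ is positive on $P$. Let $A$ be the matrix with columns $w/\ell(w)$, $w\in V(T)$. It is nonsingular, since the affine hull of $T$ is a hyperplane missing the origin. The substitution $\xi=At$ gives

$$\omega(T)=|\det A|\int_{\mathbb R^{n+1}_+}e^{-\sigma(t)}\,dt=|\det A| .$$

Each column $(x,y,z)$ of $A$ is nonnegative and satisfies $\sigma(y)\le\sigma(x)+\sigma(z)=1$. Lemma 4, with the $y$-rows as one class, yields $\omega(T)\le1$.

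A vertex of $S$ has one nonzero coordinate, and a cut point has two, namely $x_i=y_j$ for some $i$ and $j$. So if $V(T)\subseteq V(P)$, then $A$ is a $0/1$-matrix by Lemma 2. Its determinant is a nonzero integer, whence $\omega(T)=1$. □

We can now prove Theorem 13 of [Na96], with the lower bound stated for covers.

**THEOREM 7.** *Let $p\ge1$ and $d:=\binom{p+q-1}{q}$. Every simplicial cover of $P$ has at least $d$ members, and every triangulation of $P$ has exactly $d$. In particular, $d$ is the least cardinality of a simplicial partition of $P$, and both Algorithm 1 and* `Subdivide` *attain it.*

*Proof.* If $\mathcal D$ is a simplicial cover, the cones over its members cover $\operatorname{cone}P$. By Proposition 6,

$$d=\omega(P)\le\sum_{T\in\mathcal D}\omega(T)\le|\mathcal D| .$$

If $\mathcal D$ is a partition, these cones overlap only in their boundaries, which have measure zero, so the first inequality is an equality. If $\mathcal D$ is a triangulation, so is the second, by Proposition 6(ii). The last assertion follows from Proposition 3. □

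**EXAMPLE 8.** Let a plane separate two vertices of a tetrahedron from the other two, so that $p=q=2$. Then

$$\frac{\sigma(x)^2}{2!}=\frac{x_1^2}{2!}+x_1x_2+\frac{x_2^2}{2!},$$

and $\omega(P)=3$. The Euclidean volumes of the three tetrahedra of a triangulation vary with the plane, but each has weight one.

**REMARKS:**

(a) The weight is related to Nast's construction as follows. Suppose that $v^0$ is negative, and scale $h$ so that $h(v^0)=-1$. Then $\xi\mapsto\xi/\ell(\xi)$, with the coordinate of $v^0$ deleted, is his projective map, and $\omega(K)$ is $n!$ times the volume of the image of $K$. Working with cones makes it unnecessary to determine the image of $P$ or to transport partitions to it and back.

(b) The formula $|\mathcal M^-|=d$, which is an input to the proof in [Na96], is here a consequence of the theorem.

(c) Suppose $p,q\ge1$, and apply Theorem 7 to $h$ and $-h$. Any simplicial partition of $S$ whose members each lie on one side of $H$ then has at least $\binom{p+q-1}{q}+\binom{p+q-1}{p}=\binom{p+q}{p}$ members. The final family of Algorithm 1 has exactly this size.

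## 4. Consequences for Concave Minimization

This section is not used in the proof of Theorem 7. The result and the tree argument are Nast's ([Na96], Theorem 17).

Let $X=\{\xi: h_i(\xi)\le0,\ 1\le i\le m\}$ be a full-dimensional polytope contained in an $n$-simplex $S_0$, with each $h_i$ affine and nonconstant. Let $f$ be concave on $S_0$ and continuous on $X$. For each $n$-simplex $T\subseteq S_0$, let $\mu(T)$ be a lower bound for $f$ on $T\cap X$ such that $\mu(T)=\min f(V(T))$ whenever $T\subseteq X$. By concavity, $\mu(T):=\min f(V(T))$ is one such rule.

**Algorithm 2** ([Na96]). Keep a list of simplices, initially $\{S_0\}$. Let $\gamma$ be the least value of $f$ at the feasible points found so far, including all feasible vertices of generated simplices, with $\gamma=\infty$ if there are none. Repeat the following steps.

1. Delete every $T$ with $\mu(T)\ge\gamma$. Stop if the list is empty.
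2. Select a listed $T$ with least $\mu(T)$, and an $h_i$ that is positive at some vertex of $T$. Replace $T$ by the output of Algorithm 1 for $T$ and $h_i$, and update $\gamma$.

Step 1 deletes every $T\subseteq X$, so a suitable $h_i$ exists in Step 2. If $h_i\ge0$ on $T$, the output of Algorithm 1 is empty.

**THEOREM 9.** *Under these assumptions, put $M:=\binom{n}{\lfloor n/2\rfloor}$. Algorithm 2 stops with $\gamma=\min f(X)$ after at most $\sum_{j=0}^{m-1}M^j$ subdivisions. It generates at most $\sum_{j=0}^{m}M^j$ simplices, and the list never has more than $M^{m-1}+M-1$ members.*

*Proof.* The simplices placed on the list form a tree with root $S_0$. By Theorem 7 and $p+q-1\le n$, each node has at most $M$ children. A node of depth $j$ satisfies $j$ distinct constraints at all its points, so a node of depth $m$ lies in $X$ and is deleted at once. This gives the first two bounds.

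After Step 1 the listed nodes have depth at most $m-1$, and none is a descendant of another. Hence there are at most $M^{m-1}$ of them. Step 2 increases their number by at most $M-1$.

An interior point $\xi$ of $X$ satisfies all constraints strictly. By Proposition 3, whenever a simplex containing $\xi$ is subdivided, one of its children contains $\xi$. Thus $\xi$ lies in some $T$ deleted in Step 1. As $\gamma$ never increases, $f(\xi)\ge\mu(T)\ge\gamma$ at termination. By continuity, $f\ge\gamma$ on $X$. In particular $\gamma$ is finite, so it is the value of $f$ at a feasible point. □
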